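\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\VSB}{V^{SB}}
\newcommand{\eps}{\varepsilon}

\title{The value of late or rare information on the effort\\ in the Moral Hazard setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
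\maketitle

\section*{Abstract}
We determine what a Principal gains from observing the Agent's effort late or rarely, in addition to the output. The model is Sannikov's perpetual contract with limited liability, in weak formulation. The effort ranges over a compact interval and has a uniformly convex cost with positive slope at zero. The Agent's utility of a large rent $R$ grows like $R^{1/\gamma}$, his discount rate $\lambda$ is at least the Principal's rate $\delta$, and the second-best value is positive. Any deviation from the recommended effort is discovered after a lag $D$ which is independent of the past. Put
\[
\theta=\frac{\gamma-1}{2\gamma-1},\qquad \rho=\frac{\gamma\lambda-\delta}{\gamma-1},\qquad q=\E[e^{-\rho D}].
\]
We prove that for small $q$ the value of this information is of the exact order $q^\theta+\E[e^{-\lambda D}]^{1/2}$. When the second term is negligible, which is always so if $\lambda<2\delta$, the value is equivalent to $Kq^\theta$, and the constant $K>0$ is the same for all monitoring technologies. In particular, the value of information delayed by $d$ decays in $d$ at the exponential rate $\min(\rho\theta,\lambda/2)$. Audits of small intensity $\alpha$ have a value of order $\alpha^\theta$, so some auditing is profitable at any price.

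\medskip
\noindent{\it Keywords}: Moral Hazard, Principal-Agent, value of information, delayed observation, random audits, deferred compensation.

\noindent{\it MSC Classification}: 91B43, 91B41, 93E20, 60H30.

\section{Introduction}

A Principal (she) who pays an Agent (he) on the basis of a noisy output would like to see his effort. Hajjej, Hillairet and Mnif \cite{HHM} ask how much this information is worth in a version of the model of Sannikov \cite{San}. They define its value as the difference between the first-best and second-best values, and compute it numerically. This compares two extreme situations, in which the effort is seen at once or never. The information that a Principal can acquire usually lies between them: the effort is established afterwards by an inquiry, or occasionally by an audit. Three strands of the literature are related to this question.
\begin{itemize}
\item The first treats the case where the effort is never observed. Sannikov \cite{San} reduced it to a control problem for the Agent's continuation utility. Possama\"i and Touzi \cite{PT} gave a rigorous analysis with different discount rates.
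\item The second treats imperfect verification. Becker and Stigler \cite{BS} proposed a pension which is forfeited on detection, and Shapiro and Stiglitz \cite{SS} derived the wage that deters shirking under random detection. Rewards after a clean audit appear in Border and Sobel \cite{BoS} and in Mookherjee and Png \cite{MP}. Piskorski and Westerfield \cite{PW} added costly monitoring to a continuous-time contract with a risk-neutral Agent. Hoffmann, Inderst and Opp \cite{HIO} studied the timing of pay when information on a single action arrives gradually.
\item The third compares information structures. Holmstr\"om \cite{Hol} and Kim \cite{Kim} obtained partial orders in static models. Radner and Stiglitz \cite{RS}, and Singh \cite{Sin} for agency problems, gave conditions under which a small amount of information has zero marginal value. At the other extreme, Frick, Iijima and Ishii \cite{FII} rank very precise monitoring technologies in a static model by one index.
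\end{itemize}

This paper considers Sannikov's model when a deviation is discovered after a lag $D$, which may be random. The Agent then faces one incentive constraint for each date at which he could start to deviate, and these constraints overlap in time. With a fixed delay, for instance, each involves the whole profile of the rent over the next $D$ units of time. Thus the continuation utility no longer summarizes the constraints, and the usual Hamilton Jacobi Bellman equation does not apply.

There are two contributions, both under Assumption \ref{hyp} and for a profitable second-best contract. First, we find the order of the value of the information for every slow technology and all discount rates $\lambda\ge\delta$. Second, we obtain an exact equivalent $Kq^\theta$ when $\lambda<2\delta$, and for rare audits whatever the discount rates. In these regimes the single number $q=\E[e^{-\rho D}]$ ranks the technologies asymptotically. To our knowledge, neither the exponents nor the index were known.

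The exponent has a simple origin. Suppose that the Principal weakens the output-based incentives by $s$ and recommends the same effort. She gains an amount of order $s$, because the Agent bears less risk. His temptation to deviate is only of order $s^2$. She removes it with a pension which is paid once his record is known to be clean. A pension worth $s^2$ to him costs her an amount of order $q^{1-\gamma}s^{2\gamma}$, and the best balance is reached for $s$ of order $q^\theta$. The work consists in showing that no other use of the information does better, and in matching the constants without assuming that the second-best problem has a smooth value function or an optimal contract.

The pension is the idea of \cite{BS}. A square-root effect of approximate incentive compatibility is known for static risk-neutral contracts, see D\"utting, Roughgarden and Talgam-Cohen \cite{DRT}. We aggregate the incentive constraints with a non-decreasing multiplier, as in Marcet and Marimon \cite{MM}.

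Section 2 formulates the problem and states the main theorem. Section 3 studies the second-best case and defines $K$. Section 4 treats the monitored case and proves the theorem. Section 5 applies it to delays and audits. The Appendix contains the analysis of the second-best value function.

\section{Formulation of the Principal and Agent problem}

We measure the effort by the drift that it produces. The output is
\[
X_t=X_0+\int_0^tA_r\,dr+\sigma W_t,\qquad \sigma>0,\quad A_t\in[0,\bar a].
\]
The Agent receives a rent $R_t\ge0$, which we describe by its utility $u_t=U(R_t)$. Contracts are perpetual, and dismissal means a zero rent forever. The Agent's reservation value is $x>0$.

\begin{assumption}\label{hyp}\leavevmode
\begin{itemize}
\item The cost of effort $h$ is $C^2$ on $[0,\bar a]$, with $h(0)=0$, $\beta:=h'(0)>0$ and $0<h_-\le h''\le h_+$.
\item The utility $U$ is a strictly concave increasing bijection of $[0,\infty)$. Its inverse $\Psi$ satisfies $\Psi(u)/u^\gamma\to\psi$ as $u\to\infty$, for some $\gamma>1$ and $\psi\in(0,\infty)$.
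\item The discount rates of the Agent and of the Principal satisfy $\lambda\ge\delta>0$.
\end{itemize}
\end{assumption}

We write $\av{\xi}:=\E\int_0^\infty e^{-\delta t}\xi_t\,dt$ and
\[
\gamma':=\frac{\gamma}{\gamma-1},\qquad \theta:=\frac{\gamma-1}{2\gamma-1},\qquad \rho:=\frac{\gamma\lambda-\delta}{\gamma-1}.
\]
Then $\rho\ge\lambda$ and
\begin{equation}\label{rates}
\lambda=\frac\delta\gamma+\frac\rho{\gamma'},\qquad \rho=\delta+\gamma'(\lambda-\delta)=\delta+\gamma(\rho-\lambda).
\end{equation}
The letters $c$ and $C$ denote positive constants which never depend on the contract or on the monitoring technology. All filtrations satisfy the usual conditions.

\medskip
\noindent\underline{\it Monitoring technologies:}\\
A technology is a probability space with a filtration $(\M_t)$ and a family of stopping times $T_t\in[t,\infty]$, non-decreasing and right-continuous in $t$. A deviation which starts at time $t$ is discovered at time $T_t$. We require that $T_t-t$ be independent of $\M_t$ and have the law of a fixed random variable $D\in[0,\infty]$. We set $T_\infty=\infty$ and
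\[
q:=\E[e^{-\rho D}],\qquad q_\lambda:=\E[e^{-\lambda D}].
\]
By Jensen's inequality, $q_\lambda\le q^{\lambda/\rho}$.

\begin{example}\label{ex}
If the effort is observed with a fixed delay $d$, then $T_t=t+d$ and $q=e^{-\rho d}$. Suppose instead that audits take place at the jump times of a Poisson process of intensity $\alpha$, and that each reveals the past effort after a processing time $d$. Then $T_t-d$ is the first audit after $t$, and $q=e^{-\rho d}\alpha/(\alpha+\rho)$. Independent and identically distributed processing times are also covered.
\end{example}

\noindent\underline{\it Admissible contracts:}\\
We use the weak formulation and allow public randomization. A contract is a filtered probability space $(\Omega,(\F_t),\pr)$ carrying a copy of the technology with $\M_t\subset\F_t$, a Brownian motion $W$, and progressively measurable processes $u\ge0$ and $A\in[0,\bar a]$ with $\av{u^\gamma}<\infty$. The process $A$ is the recommended effort.

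The monitoring is exogenous: $\F_t$ and $\M_\infty$ are conditionally independent given $\M_t$, and $W$ is also a Brownian motion for $(\F_t\vee\M_\infty)$. Approximating a stopping time $\tau$ from above by discrete ones, we see that $T_\tau$ is a stopping time and that
\begin{equation}\label{memory}
\E[e^{-\rho T_\tau}]=q\,\E[e^{-\rho\tau}],\qquad \E[e^{-\lambda T_\tau}]=q_\lambda\,\E[e^{-\lambda\tau}].
\end{equation}

\noindent\underline{\it Objective functions for the Agent and the Principal:}\\
If the Agent follows the recommendation, the Principal's payoff and the Agent's continuation utility are
\[
\Pi:=\av{A-\Psi(u)},\qquad J_t:=\E\Big[\int_t^\infty e^{-\lambda(r-t)}\big(u_r-h(A_r)\big)dr\,\Big|\,\F_t\Big].
\]
The Agent may choose any other progressively measurable effort $A'\in[0,\bar a]$. This changes the probability on $\F_t$ by the density $L_t$, where $dL=L\,\sigma^{-1}(A'-A)\,dW$ and $L_0=1$. The deviation starts at
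\[
\nu:=\inf\Big\{t:\int_0^t|A'_r-A_r|\,dr>0\Big\}.
\]
At time $T_\nu$ he is dismissed, which is the harshest punishment under limited liability. The contract is {\it incentive compatible} if, for every $A'$,
\begin{equation}\label{IC}
\E\int_0^\infty e^{-\lambda t}L_t\big(u_t\one_{\{t<T_\nu\}}-h(A'_t)\big)dt\le\E[J_0].
\end{equation}

\noindent\underline{\it Value of the information:}\\
Let $V$ be the supremum of $\Pi$ over the incentive compatible contracts with $\E[J_0]\ge x$. The second-best value $\VSB$ is the value of $V$ for $D=\infty$. The value of the information provided by the technology is
\[
I:=V-\VSB.
\]
A second-best contract remains incentive compatible on its product with any technology, so $I\ge0$.

\begin{theorem}\label{main}
Suppose Assumption \ref{hyp} and $\VSB>0$.
\begin{itemize}
\item[(1)] There are $c,C,q_0>0$ such that, for every technology with $0<q\le q_0$,
\[
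c\,\big(q^\theta+\sqrt{q_\lambda}\big)\le I\le C\,\big(q^\theta+\sqrt{q_\lambda}\big).
\]
\item[(2)] The constant $K\in(0,\infty)$ defined in \eqref{K}, which depends only on the second-best problem, has the following property. Along every sequence of technologies with $0<q\to0$ and $q_\lambda=o(q^{2\theta})$,
\[
I=(K+o(1))\,q^\theta.
\]
If $\lambda<2\delta$, the condition on $q_\lambda$ is automatically satisfied.
\end{itemize}
\end{theorem}

The last sentence holds because $\lambda<2\delta$ is equivalent to $\lambda/\rho>2\theta$. The rest is proved in Sections 3 and 4.

\section{The second-best case}

In this section there is no monitoring. We call {\it plan} a filtered probability space with processes $(W,u,A)$ as above and such that $J\ge0$. Every incentive compatible contract, for any technology, is a plan. Indeed, the Agent can stop working at time $t$ on the event $\{J_t<0\}$. We study the plans which are almost incentive compatible and almost optimal.

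\subsection{The incentives of the Agent}

By the Kunita--Watanabe decomposition,
\begin{equation}\label{dJ}
dJ_t=\big(\lambda J_t-u_t+h(A_t)\big)dt+\sigma Z_t\,dW_t+dM^\perp_t,
\end{equation}
where $M^\perp$ is a local martingale orthogonal to $W$. The inequalities of H\"older and Doob show that $\int_0^\infty e^{-\lambda t}u_t\,dt$ and $\sup_te^{-\lambda t}J_t$ belong to $L^\gamma$.

\begin{lemma}\label{dev}
Consider a plan and an effort $A'$, and put $\pi:=h(A)-h(A')-Z(A-A')$. If $\pi$ is bounded, then for every stopping time $T$,
\begin{equation}\label{devineq}
\E\int_0^Te^{-\lambda t}L_t\big(u_t-h(A'_t)\big)dt+\E\big[e^{-\lambda T}L_TJ_T\one_{\{T<\infty\}}\big]\le\E[J_0]+\E\int_0^Te^{-\lambda t}L_t\pi_t\,dt.
\end{equation}
If instead $\pi\ge0$ and $A'=A$ after some deterministic time, then \eqref{devineq} holds with equality for $T=\infty$.
\end{lemma}

\begin{proof}
Let $Q_t:=\int_0^te^{-\lambda r}(u_r-h(A'_r))dr+e^{-\lambda t}J_t$. By \eqref{dJ} and Girsanov's theorem, $Q-\int e^{-\lambda r}\pi_r\,dr$ is a local martingale on $[0,n]$ under $L_n\cdot\pr$. The variable $\sup_{t\le n}|Q_t|$ is integrable under this probability, since it is in $L^\gamma$ and $L_n$ has all moments. In both cases, localization gives
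\[
\E[L_nQ_{T\wedge n}]=\E[J_0]+\E\int_0^{T\wedge n}e^{-\lambda t}L_t\pi_t\,dt.
\]
In the first case we use $J\ge0$ and let $n\to\infty$. In the second we take $n$ large.
\end{proof}

We define the effective incentive $z$, the shortfall $k$ and the {\it regret} $g$ of a plan by
\[
z:=|Z|\wedge h'(A),\qquad k:=h'(A)-z,\qquad g:=\max_{0\le a\le\bar a}\big\{h(A)-h(a)-z(A-a)\big\}.
\]
The maximum is attained at a point $\hat A\le A$, given by $h'(\hat A)=z$ if $z\ge\beta$ and by $\hat A=0$ otherwise. Thus $g=0$ exactly when $A=0$ or $k=0$. Taylor's formula gives
\begin{equation}\label{gbounds}
g\le Ck^2,\qquad g\ge ck^2\ \text{ if }z\ge\beta,\qquad g\ge ckA\ \text{ if }z<\beta,
\end{equation}
and, uniformly as $k\to0$,
\begin{equation}\label{gsharp}
g\le(1+o(1))\frac{k^2}{2h''(A)},\qquad\text{with equality if }z\ge\beta.
\end{equation}

\begin{remark}\label{Zz}
One can always arrange that $Z=z$. Add an independent Brownian motion $W^0$ and replace $W$ by $\int(z/Z)\,dW+\int\sqrt{1-z^2/Z^2}\,dW^0$, with $z/Z=1$ where $Z=0$. This does not change $u$, $A$, $J$, $g$ or $\Pi$. After this change $\pi$ is bounded for every $A'$, and
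\begin{equation}\label{pibound}
\pi\le g-\tfrac12h_-(A'-\hat A)^2.
\end{equation}
\end{remark}

By Lemma \ref{dev} and Remark \ref{Zz}, a plan with $g=0$ gives a second-best contract. Conversely, the deviation to $\hat A$ on $[0,n]$ has $\pi\ge g$ there, so a second-best contract has $g=0$. Hence $\VSB$ is the supremum of $\Pi$ over the {\it regret-free} plans with $\E[J_0]\ge x$.

\subsection{The Hamilton Jacobi Bellman inequality}

From now on, Assumption \ref{hyp} and $\VSB>0$ are in force. For a convex or concave function $f$ on $[0,\infty)$, we denote by $f'$ the left derivative (the right derivative at $0$), and by $f''$ the second derivative, which exists almost everywhere.

\begin{proposition}\label{HJB}
There are a concave Lipschitz function $\bar v$ on $[0,\infty)$ and a number $y_1>x$ with the following properties, where
\[
N(y,u,a):=a-\Psi(u)-\delta\bar v(y)+\big(\lambda y-u+h(a)\big)\bar v'(y).
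\]
\begin{itemize}
\item[(i)] $N(y,u,0)\le0$ for all $y,u$. For almost every $y$, $N(y,u,a)\le\frac12\sigma^2h'(a)^2|\bar v''(y)|$ for all $u,a$.
\item[(ii)] $\bar v$ is strictly concave on $[0,y_1]$, and affine on $[y_1,\infty)$ with slope $\bar v'(y_1)\le-2/\beta$.
\item[(iii)] $\sup_{y\ge x}\bar v(y)=\VSB$.
\end{itemize}
Moreover, if $\lambda>\delta$, there is $y_*>0$ such that $\VSB$ is approached by regret-free plans with $J\ge y_*$.
\end{proposition}

The proof is given in the Appendix. For a plan, we write $N_t:=N(J_t,u_t,A_t)$. By (i) and (ii),
\begin{equation}\label{Nbounds}
N\le CA,\qquad N\le C(1+u)-\Psi(u),\qquad N\le-A\ \text{ on }\{J\ge y_1\}.
\end{equation}
We fix $u_0\ge1$ such that $N\le-\frac12\psi u^\gamma$ whenever $u>u_0$.

Let $f$ be a difference of convex Lipschitz functions, and put
\[
\Gamma^f_t:=f(J_t)-f(J_0)-\int_0^tf'(J_{r-})\,dJ_r.
\]
If $f$ is convex, the Meyer--It\^o and occupation time formulas \cite[Chapter IV, Section 7]{Pro} show that $\Gamma^f-\frac12\sigma^2\int Z^2f''(J)\,dt$ is non-decreasing. They also show that $Z=0$ almost everywhere on the set where $J$ belongs to a given Lebesgue null set. The martingale part of $J$ is in $H^1$ on bounded intervals, and $\E[e^{-\delta t}J_t]\to0$. Therefore
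\begin{equation}\label{ito}
\E\int_0^\infty e^{-\delta t}d\Gamma^f_t=-\E[f(J_0)]+\av{\delta f(J)-(\lambda J-u+h(A))f'(J)}.
\end{equation}

Define
\[
\Gamma:=-\Gamma^{\bar v},\qquad \Phi:=\Big(1-\frac{z^2}{h'(A)^2}\Big)N^+,\qquad \Delta_t:=\Gamma_t-\int_0^t\frac{z_r^2}{h'(A_r)^2}N_r^+\,dr.
\]
By (i), $\Delta$ is non-decreasing. Taking $f=\bar v$ in \eqref{ito}, we obtain for every plan
\begin{equation}\label{identity}
\begin{split}
\Pi&=\E[\bar v(J_0)]+\av{N}-\E\int_0^\infty e^{-\delta t}d\Gamma_t\\
&=\E[\bar v(J_0)]+\av{\Phi}-\av{N^-}-\E\int_0^\infty e^{-\delta t}d\Delta_t .
\end{split}
\end{equation}
If $\E[J_0]\ge x$, then $\E[\bar v(J_0)]\le\VSB$ by (iii). Thus $\Phi$ is the only possible source of a gain over the second-best value. By \eqref{gbounds} and \eqref{Nbounds},
\begin{equation}\label{Phi}
\Phi\le\frac{2kN^+}{h'(A)}\le CkA\le C\sqrt g.
\end{equation}

\subsection{The marginal value of weaker incentives}

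In view of \eqref{gsharp} and \eqref{Phi}, a small regret $g$ can yield a gain of about $w\sqrt g$, where
\[
w:=\frac{2\sqrt{2h''(A)}}{h'(A)}\,N^+\one_{\{z\ge\beta\}}.
\]
The process $w$ is bounded by a constant. Let $\mathcal P_\eps$ be the class of plans with
\[
\E[J_0]\ge x,\qquad \Pi\ge\VSB-\eps,\qquad \av g\le\eps.
\]
For $\eps\le1$, \eqref{identity} and \eqref{Phi} show that these plans satisfy
\begin{equation}\label{defect}
\big(\VSB-\E[\bar v(J_0)]\big)+\av{N^-}+\av{u^\gamma\one_{\{u>u_0\}}}+\E\int_0^\infty e^{-\delta t}d\Delta_t\le C\sqrt\eps .
\end{equation}

\begin{lemma}\label{positive}
For $\eps$ small enough, every regret-free plan in $\mathcal P_\eps$ satisfies $\av w\ge c$, with $c$ independent of $\eps$.
\end{lemma}

\begin{proof}
We have $\av A\ge\VSB-\eps$, whereas $\av{A\one_{\{J\ge y_1\}}}\le C\sqrt\eps$ by \eqref{Nbounds} and \eqref{defect}. Since $|Z|\ge\beta$ on $\{A>0\}$, it follows that $\av{Z^2\one_{\{J<y_1\}}}\ge c$.

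Fix $\iota>0$. By (ii), the inverse of $\bar v'$ on $[0,y_1]$ extends to a continuous function. So there is a Lipschitz function $\chi$, with constant $B$, such that $|\chi(\bar v'(y))-y\wedge y_1|\le\iota$ for all $y\ge0$. Define $f$ by $f(0)=0$ and
\[
f'(y)=y\wedge y_1-\chi(\bar v'(y))=y\wedge y_1-\big[\chi(\bar v'(y))+B\bar v'(y)\big]+B\bar v'(y).
\]
The bracket is non-increasing in $y$, so $d\Gamma^f\ge\frac12\sigma^2Z^2\one_{\{J<y_1\}}dt-B\,d\Gamma$.

On the other hand, $|f'|\le\iota$. Moreover $\av{u^\gamma}\le C$, so $\E[J_0]$, $\av u$ and $\av J$ are bounded by H\"older's inequality. The right-hand side of \eqref{ito} is therefore at most $C\iota$. Choosing $\iota$ small, we get $\E\int e^{-\delta t}d\Gamma_t\ge c$. Now $d\Gamma\le d\Delta+N^+dt$, and \eqref{defect} yields $\av{N^+}\ge c/2$ for small $\eps$. Finally, $N>0$ implies $A>0$, and hence $z\ge\beta$.
\end{proof}

Let $\mathcal L$ be the set of adapted right-continuous processes $\ell\ge0$ such that $e^{(\lambda-\delta)t}\ell_t$ is non-decreasing. Put
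\[
\Psi_0^*(\ell):=\max_{b\ge0}\{\ell b-\psi b^\gamma\}=(\gamma-1)\psi\Big(\frac{\ell}{\gamma\psi}\Big)^{\gamma'},\qquad
F(\ell):=\Big\langle\frac{w^2}{4\ell}+\Psi_0^*(\ell)\Big\rangle,
\]
with $0/0=0$. The constant of Theorem \ref{main} is
\begin{equation}\label{K}
K:=\lim_{\eps\downarrow0}\ \sup_{\mathcal P_\eps}\ \inf_{\ell\in\mathcal L}F(\ell).
\end{equation}
The inner problem is one of irreversible investment with depreciation rate $\lambda-\delta$, of the type studied by Riedel and Su \cite{RSu}. The choice $\ell=1$ gives $K<\infty$. Pointwise minimization gives $F(\ell)\ge c\av{w^{2\gamma/(2\gamma-1)}}$, so $K>0$ by Lemma \ref{positive}.

The set $\mathcal L$ is convex, contains the constants, and is stable under minima. Since $w$ is bounded, there is a constant $\bar\ell\ge1$ such that $F(\ell\wedge\bar\ell)\le F(\ell)$ for every plan and every $\ell$.

The next lemma shows that the gain $w\sqrt g$ can be achieved. We weaken the incentives by changing the clock and the probability. The paths of $J$ are then preserved, and no regularity of $\bar v$ is needed.

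\begin{lemma}\label{weaken}
Consider a plan in $\mathcal P_\eps$, $\eps\le1$, and a progressively measurable process $G$ with $0\le G\le\bar G\,\one_{\{w>0\}}$, where $\bar G$ is a constant. For small $s>0$, an equivalent change of probability and a change of time $t\mapsto t'$ with $1\le dt'/dt\le1+Cs$ turn $(J,u,A)$ into a new plan with the same law of $J_0$ and the following properties.
\begin{itemize}
\item[(a)] Its payoff is at least $\VSB+s\av{w\sqrt G}-Cs^2-C\sqrt\eps$, the bracket being computed in the old plan. The new plan satisfies $\av{u^\gamma\one_{\{u>u_0\}}}\le C\sqrt\eps$.
\item[(b)] Its regret at time $t'$ is at most $(1+o(1))s^2G_t+Cg_t/s$, uniformly as $s\to0$.
\item[(c)] If $|\xi|\le1$ is progressively measurable, $\tau$ is a stopping time and $r\in\{\delta,\lambda\}$, then $\E[\int_\tau^\infty e^{-r(t-\tau)}\xi_t\,dt\,|\,\F_\tau]$ changes by at most $Cs$.
\end{itemize}
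The constants may depend on $\bar G$.
\end{lemma}

\begin{proof}
On $\{w>0\}$ put
\[
m:=\frac{2s\sqrt{2h''(A)G}}{h'(A)},\qquad \phi:=\frac{m\,(\lambda J-u+h(A))}{\sigma Z},
\]
and put $m=\phi=0$ elsewhere. On $\{w>0\}$ we have $J<y_1$, $u\le u_0$ and $|Z|\ge\beta$. Hence $m+|\phi|\le Cs$. Let $H$ be the stochastic exponential of $\int\phi\,dW$, and let $\zeta:=\inf\{t:H_t=2\}\wedge s^{-1}$. We reset $m=\phi=0$ after $\zeta$. By Doob's inequality, $\pr(\zeta<s^{-1})\le Cs$.

The new probability is $\pr':=H_\zeta\cdot\pr\le2\pr$ and the new clock is $t':=\int_0^t(1+m_r)\,dr$. In this clock, $W':=\int\sqrt{1+m}\,(dW-\phi\,dt)$ is a $\pr'$-Brownian motion, and \eqref{dJ} becomes
\[
dJ=\big(\lambda J-u+h(A)\big)dt'+\frac{\sigma Z}{\sqrt{1+m}}\,dW'+dM^\perp .
\]
Since $t'\ge t$ and $\pr'\le2\pr$, the integrability noted after \eqref{dJ} is preserved, and $e^{-\lambda t'}J\to0$. So $J$ is the continuation utility of the new plan.

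Property (c) follows from
\[
\Big|e^{-r(t'-\tau')}\frac{dt'}{dt}-e^{-r(t-\tau)}\Big|\le Cs(1+t-\tau)e^{-r(t-\tau)}
\]
and from Pinsker's inequality, which gives $\E[\,|H_t/H_\tau-1|\,|\,\F_\tau]\le Cs\sqrt{t-\tau}$.

The paths of $N$ and $\Gamma$ are unchanged. The first line of \eqref{identity}, applied to the new plan and written in the old clock, gives the payoff
\[
\E[\bar v(J_0)]+\E'\int_0^\infty e^{-\delta t'}\big[(mN+\Phi-N^-)\,dt-d\Delta_t\big].
\]
We have $mN=sw\sqrt G$ up to time $\zeta$. Then (a) follows from (c), \eqref{defect}, $t'\ge t$ and $\pr'\le2\pr$.

Where $m=0$ the regret is unchanged. Elsewhere $z\ge\beta$, so $k^2\le Cg$, and the new shortfall is at most
\[
k+\tfrac12h'(A)m=k+s\sqrt{2h''(A)G}.
\]
If $k>s$, the new regret is at most $Ck^2\le Cg$. If $k\le s$, we apply \eqref{gsharp} and the inequality $(k+k_1)^2\le(1+s)k_1^2+(1+s^{-1})k^2$. This proves (b).
\end{proof}

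\section{The monitored case}

The first lemma explains why the technology enters the result through the single number $q$. Let $\Lambda\ge0$ be adapted, non-decreasing and right-continuous, and let $\tau_r:=\inf\{t:\Lambda_t>r\}$. We define the {\it delayed version} of $\Lambda$ by
\[
\tilde\Lambda_t:=\int_0^\infty\one_{\{T_{\tau_r}\le t\}}\,dr .
\]
It is adapted, vanishes before $T_0$, and satisfies $\tilde\Lambda\le\Lambda$.

\begin{lemma}\label{delay}
For every stopping time $\nu$ and every $p\ge1$,
\[
\E\int_{T_\nu}^\infty e^{-\rho t}\tilde\Lambda_t^p\,dt=q\,\E\int_\nu^\infty e^{-\rho t}\Lambda_t^p\,dt .
\]
Moreover, $\tilde\Lambda_t\one_{\{t<T_\nu\}}$ is $\F_\nu\vee\M_\infty$-measurable.
\end{lemma}

\begin{proof}
Since $T_{\tau_r}$ is non-decreasing in $r$, we have $\tilde\Lambda_t^p=\int pr^{p-1}\one_{\{T_{\tau_r}\le t\}}dr$. The left-hand side is therefore $\rho^{-1}\int pr^{p-1}\E[e^{-\rho T_{\nu\vee\tau_r}}]\,dr$, and \eqref{memory} gives the identity. For the last assertion, note that $T_{\tau_r}\le t<T_\nu$ implies $\tau_r<\nu$.
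\end{proof}

\subsection{The upper bound}

We only test \eqref{IC} against small reductions of the effort. For $0<\eta<\min(1,\bar a)$, put
\[
A^\eta:=\max(A-\eta,\hat A),\qquad g^\eta:=h(A)-h(A^\eta)-z(A-A^\eta).
\]
Then $0\le g^\eta\le C\eta$, and $g\le\bar ag^\eta/\eta$ by concavity. We claim that, uniformly as $\eta\to0$,
\begin{equation}\label{Phieta}
\Phi\le(1+o(1))\,w\sqrt{g^\eta}+Cg^\eta/\eta .
\end{equation}
Indeed, if $A-\hat A\le\eta$, then $g^\eta=g$. In that case we combine \eqref{Phi} with \eqref{gsharp} when $z\ge\beta$, and with \eqref{gbounds} when $z<\beta$. If $A-\hat A>\eta$, then $k\ge h_-\eta$, and $g^\eta\ge\int_0^\eta(k-h_+r)^+dr\ge ck\eta$, while $\Phi\le Ck$.

\begin{proposition}\label{key}
Consider an incentive compatible contract. Let $u_1\ge0$ and $S:=\av{u^\gamma\one_{\{u>u_1\}}}$. For every $\ell\in\mathcal L$ with $\ell\le\bar\ell$,
\[
(1-\sqrt\eta)\,\av{\ell g^\eta}\le q^{1/\gamma'}S^{1/\gamma}\big(\av{\ell^{\gamma'}}^{1/\gamma'}+C\sqrt\eta\big)+C\big(u_1q_\lambda+\eta^{5/2}\big).
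\]
\end{proposition}

\begin{proof}
\underline{First step: one deviation.} Let $\tau$ be a stopping time with values in $[0,n]\cup\{\infty\}$. The Agent uses $A^\eta$ on $(\tau,\tau+\eta^{-1}]$ and $A$ elsewhere. Where $A^\eta<A$ we have $z=|Z|\ge Z$, so $\pi\ge g^\eta$ on that interval. Also $T_\nu\ge T_\tau$. By \eqref{IC} and the equality case of Lemma \ref{dev},
\begin{equation}\label{onedev}
\E\int_\tau^{\tau+1/\eta}e^{-\lambda t}L_tg^\eta_t\,dt\le\E\int_{T_\tau}^\infty e^{-\lambda t}L_tu_t\,dt .
\end{equation}
The time $T_\tau$ is $\F_\tau\vee\M_\infty$-measurable. By exogeneity, conditionally on this $\sigma$-field and for $t\ge\tau$, the variable $L_t-1$ is centered, its variance is at most $C\eta^2(t-\tau)$, and its $L^{\gamma'}$-norm is at most $C\sqrt\eta$.

Since $g^\eta\le C\eta$, we have $|L-1|g^\eta\le\sqrt\eta\,g^\eta+C\sqrt\eta\,(L-1)^2$. Hence the left-hand side of \eqref{onedev} is at least
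\[
(1-\sqrt\eta)\,\E\int_\tau^\infty e^{-\lambda t}g_t^\eta\,dt-C\eta^{5/2}\,\E[e^{-\lambda\tau}].
\]
On the right-hand side we write $Lu\le Lu_1+(1+|L-1|)\,u\one_{\{u>u_1\}}$. We then use \eqref{memory}, and H\"older's inequality with the first identity in \eqref{rates}. This gives
\begin{equation}\label{onetau}
\begin{split}
(1-\sqrt\eta)\,\E\int_\tau^\infty e^{-\lambda t}g^\eta_t\,dt\le{}&\E\int_{T_\tau}^\infty e^{-\lambda t}u_t\one_{\{u_t>u_1\}}dt+C\big(u_1q_\lambda+\eta^{5/2}\big)\E[e^{-\lambda\tau}]\\
&+C\sqrt\eta\,S^{1/\gamma}\big(q\,\E[e^{-\rho\tau}]\big)^{1/\gamma'}.
\end{split}
\end{equation}
By monotone convergence, \eqref{onetau} holds for every stopping time.

\underline{Second step: aggregation.} Put $\Lambda_t:=e^{(\lambda-\delta)t}\ell_t$, take $\tau=\tau_r$ in \eqref{onetau}, and integrate over $r>0$. The left-hand side becomes $(1-\sqrt\eta)\av{\ell g^\eta}$.

We have $\tau_r\ge t_r:=\inf\{t:\bar\ell e^{(\lambda-\delta)t}>r\}$, and $\int_0^\infty e^{-pt_r}dr<\infty$ for all $p>\lambda-\delta$. This applies to $p=\lambda$ and to $p=\rho/\gamma'=\lambda-\delta/\gamma$, and takes care of the last two terms of \eqref{onetau}.

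By H\"older's inequality, Lemma \ref{delay} and \eqref{rates}, the remaining term is
\[
\E\int_0^\infty e^{-\lambda t}\tilde\Lambda_tu_t\one_{\{u_t>u_1\}}dt\le S^{1/\gamma}\Big(\E\int_0^\infty e^{-\rho t}\tilde\Lambda_t^{\gamma'}dt\Big)^{1/\gamma'}=S^{1/\gamma}\big(q\av{\ell^{\gamma'}}\big)^{1/\gamma'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
Fix $\iota\in(0,\frac12]$. By \eqref{Nbounds} there is $u_1$ such that $N^-\ge(1-\iota)\psi u^\gamma$ whenever $u>u_1$. Let $s\ge q^\theta$, so that $q^{1/\gamma'}\le s^{2-1/\gamma}$. For an incentive compatible contract with $\E[J_0]\ge x$, write $S=sb^\gamma$ with $b\ge0$. By \eqref{identity} and \eqref{Phieta},
\begin{equation}\label{upper}
\Pi-\VSB\le(1+o(1))\av{w\sqrt{g^\eta}}+C\av{g^\eta}/\eta-(1-\iota)\psi\,sb^\gamma .
\end{equation}

For (1), take $\iota=\frac12$ and $s=\eta=q^\theta+\sqrt{q_\lambda}$. Proposition \ref{key} with $\ell=1$ gives $\av{g^\eta}\le Cs^2(1+b)$. Hence
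\begin{equation}\label{crude}
\Pi-\VSB\le Cs(1+b)-\tfrac12\psi\,sb^\gamma ,
\end{equation}
and the right-hand side is at most a constant times $s$.

For (2), take $s=q^\theta$ and $\eta=s/\iota$. We may assume that $\Pi\ge\VSB-s$. Since $q_\lambda=o(s^2)$, the bound on $\av{g^\eta}$ and \eqref{crude} hold again for small $s$, with constants independent of $\iota$. So $b\le C$ and $\av{g^\eta}\le Cs^2$. It follows that $\av g\le Cs$, and the contract belongs to $\mathcal P_{Cs}$.

By \eqref{K}, we can choose $\ell\in\mathcal L$ with $\ell\le\bar\ell$ and $F(\ell)\le K+o(1)$. Proposition \ref{key} gives
\[
\av{w\sqrt{g^\eta}}\le s\Big\langle\frac{w^2}{4\ell}\Big\rangle+\frac{\av{\ell g^\eta}}s\le s\Big\langle\frac{w^2}{4\ell}\Big\rangle+sb\,\av{\ell^{\gamma'}}^{1/\gamma'}+o(s).
\]
By the definition of $\Psi_0^*$, we have $b\av{\ell^{\gamma'}}^{1/\gamma'}-\psi b^\gamma\le\av{\Psi_0^*(\ell)}$. Thus \eqref{upper} yields
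\[
\Pi-\VSB\le s\big(K+C\iota+o(1)\big),
\]
and $\iota$ is arbitrary.
\end{proof}

\subsection{The asymptotically optimal contracts}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(2)]
Fix $\iota\in(0,1)$ and put $s=q^\theta$. In this proof the $o(\cdot)$ and $O(\cdot)$ terms may depend on $\iota$. For each technology, we take $\eps$ as small as we please, and a plan in $\mathcal P_\eps$ with $\inf F\ge K-\iota$.

\underline{First step: a pathwise bound on the initial regret.} Let $\tau:=\inf\{t:\int_0^tg_r\,dr\ge\sqrt\eps\}$. Then $\E[e^{-\delta\tau}]\le\sqrt\eps$. After $\tau$ we replace $(u,A)$ by $(\lambda J_\tau,0)$. This leaves $J$ unchanged up to $\tau$, and gives $g=w=0$ afterwards. By Jensen's inequality and \eqref{defect},
\[
\E[e^{-\delta\tau}J_\tau^\gamma]\le C\,\E[e^{-\delta\tau}]+C\av{u^\gamma\one_{\{u>u_0\}}}\le C\sqrt\eps .
\]
So the payoff falls by at most $C\sqrt\eps$. For $\ell\ge\iota$, $F(\ell)$ falls by at most $C\sqrt\eps/\iota$. After renaming $\eps$, we may assume that the plan is in $\mathcal P_\eps$, that $\int_0^\infty g_t\,dt\le\eps$ almost surely, and that $F(\ell)\ge K-2\iota$ for all $\ell\in\mathcal L$ with $\ell\ge\iota$.

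\underline{Second step: the choice of the regret and of the bonus.} The set $\{\ell\in\mathcal L:\iota\le\ell\le\bar\ell\}$ is convex, closed and bounded in $L^2(e^{-\delta t}dt\otimes d\pr)$, and $F$ is convex and continuous on it. Hence $F$ has a minimizer $\ell$ there. It also minimizes $F$ over all $\ell\in\mathcal L$ with $\ell\ge\iota$. Put
\[
G:=\frac{w^2}{4\ell^2},\qquad b:=\Big(\frac{\ell}{\gamma\psi}\Big)^{1/(\gamma-1)}.
\]
Both processes are bounded, $b$ is bounded away from zero, and $e^{(\rho-\lambda)t}b_t$ is non-decreasing.

The derivative of the integrand of $F$ is $b-G$. We differentiate in the admissible directions $e^{-(\lambda-\delta)t}\one_{\{t\ge\tau\}}$ and $\iota-\ell$, and obtain
\begin{equation}\label{KKT}
\E\int_\tau^\infty e^{-\lambda t}(b_t-G_t)\,dt\ge0\ \text{ for all stopping times }\tau,\qquad \av{(\ell-\iota)(b-G)}\le0 .
\end{equation}
Since $\tau$ may be set to $\infty$ on any event of $\F_\tau$, the first inequality also holds conditionally on $\F_\tau$. We have $F(\ell)=\av{w\sqrt G-\psi b^\gamma}+\av{\ell(b-G)}$, so the second inequality gives
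\begin{equation}\label{primal}
\av{w\sqrt G-\psi b^\gamma}\ge K-C\iota ,
\end{equation}
with $C$ independent of $\iota$.

We apply Lemma \ref{weaken} to $G$, then Remark \ref{Zz}, and we take the product with the technology. Let $\Pi_0$ be the payoff of the resulting plan. We keep the same letters for the time-changed processes, and $g$ now denotes the new regret. The process $e^{(\rho-\lambda)t}b_t$ is still non-decreasing. For $\eps$ small, Lemma \ref{weaken}, \eqref{KKT} and \eqref{primal} give, for all stopping times $\nu$,
\begin{gather}
\Pi_0-s\psi\av{b^\gamma}\ge\VSB+s(K-C\iota)-o(s),\label{l1}\\
g\le(1+o(1))s^2G+g^0,\qquad\text{where }g^0\ge0\text{ and }\int_0^\infty g^0_t\,dt\le s^3,\label{l2}\\
\E\int_\nu^\infty e^{-\lambda t}(b_t-G_t)\,dt\ge-O(s)\,\E[e^{-\lambda\nu}].\label{l3}
\end{gather}
For \eqref{l3} we used that conditional expectations are not affected by an independent enlargement of the filtration.

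\underline{Third step: the pension and its cost.} Choose $u_1$ so large that $\Psi(u_0+y)\le(1+\iota)\psi y^\gamma$ for $y>u_1$. Define
\begin{equation}\label{pension}
\Lambda_t:=(1+\iota)s^2e^{(\rho-\lambda)t}b_t,\qquad \bar P_t:=q^{-1}e^{-(\rho-\lambda)t}\tilde\Lambda_t,\qquad P:=\bar P\,\one_{\{\bar P>u_1\}}.
\end{equation}
The contract recommends $A$ and gives the utility flow $u+P$. The reservation constraint holds since $P\ge0$. By Lemma \ref{delay}, \eqref{rates} and the identity $q^{1-\gamma}s^{2\gamma}=s$,
\[
\av{\bar P^\gamma}=(1+\iota)^\gamma s\av{b^\gamma}.
\]
For a given technology, $P$ is bounded uniformly in $\eps$. By Lemma \ref{weaken}(a), its cost on $\{u>u_0\}$ therefore tends to zero with $\eps$. Its cost on $\{u\le u_0\}$ is at most $(1+\iota)\psi\av{\bar P^\gamma}$. By \eqref{l1}, the payoff of the contract is at least $\VSB+s(K-C\iota)-o(s)$.

\underline{Fourth step: incentive compatibility.} Let $A'$ be any deviation, let $\nu$ be its starting time, and put $n:=\E[e^{-\lambda\nu}]$. By Lemma \ref{delay}, $P_t\one_{\{t<T_\nu\}}$ is $\F_\nu\vee\M_\infty$-measurable. The conditional mean of $L_t$ given this $\sigma$-field is $1$. So the deviation does not change the expected pension received before $T_\nu$, and the Agent forfeits the rest. By Lemma \ref{delay} and \eqref{memory}, his loss is
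\begin{equation}\label{loss}
\E\int_{T_\nu}^\infty e^{-\lambda t}P_t\,dt\ge(1+\iota)s^2\,\E\int_\nu^\infty e^{-\lambda t}b_t\,dt-\frac{u_1q_\lambda}\lambda\,n .
\end{equation}

By Lemma \ref{dev} with $T=\infty$, his gain on the plan $(u,A)$ is at most $\E\int_\nu^\infty e^{-\lambda t}L_t\pi_t\,dt$. Put
\[
\mathcal E:=\E\int_\nu^\infty e^{-\lambda t}L_t(A'_t-\hat A_t)^2dt .
\]
We have $(A'-A)^2\le2(A'-\hat A)^2+Cg$. Pinsker's inequality conditionally on $\F_\nu$, the Cauchy--Schwarz inequality and \eqref{l2} give
\[
\E\int_\nu^\infty e^{-\lambda t}|L_t-1|\,dt\le C\Big(n\,\E\int_\nu^\infty e^{-\lambda t}L_t(A'_t-A_t)^2dt\Big)^{1/2}\le C\sqrt{n\mathcal E}+O(s)\,n .
\]
By \eqref{pibound} and \eqref{l2}, the gain is therefore at most
\[
s^2\,\E\int_\nu^\infty e^{-\lambda t}G_t\,dt+o(s^2)\,n+O(s^2)\sqrt{n\mathcal E}-\tfrac12h_-\mathcal E .
\]
The last two terms add up to at most $O(s^4)\,n$. By \eqref{l3}, \eqref{loss} and $q_\lambda=o(s^2)$, the loss exceeds the gain by at least
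\[
\big(\iota\lambda^{-1}\inf b-o(1)\big)s^2n .
\]
This is non-negative for small $s$, uniformly in $A'$. So the contract satisfies \eqref{IC}. We conclude by letting $\iota\to0$.
\end{proof}

When the Agent is strictly more impatient than the Principal, the threat of losing the second-best contract is itself a deterrent. This is the source of the term $\sqrt{q_\lambda}$.

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(1)]
Suppose first that $\lambda>\delta$. By Proposition \ref{HJB}, there is a regret-free plan in $\mathcal P_\eps$ with $J\ge y_*$. Apply Lemma \ref{weaken} with $G=\one_{\{w>0\}}$ and $s^2=\lambda y_*q_\lambda/2$, then Remark \ref{Zz}, and take the product with the technology. For small $q$, the new plan satisfies $J\ge y_*$ and $g\le2s^2$.

For any deviation, exogeneity and \eqref{memory} give $\E[e^{-\lambda T_\nu}L_{T_\nu}\one_{\{T_\nu<\infty\}}]=q_\lambda\E[e^{-\lambda\nu}]$. Lemma \ref{dev} with $T=T_\nu$ then bounds the left-hand side of \eqref{IC} by
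\[
\E[J_0]+\big(2s^2/\lambda-y_*q_\lambda\big)\E[e^{-\lambda\nu}]=\E[J_0].
\]
So the contract is incentive compatible without any pension. Letting $\eps\to0$ in Lemma \ref{weaken}(a) and using Lemma \ref{positive}, we get $I\ge c\sqrt{q_\lambda}$ for small $q$.

Now let $\lambda\ge\delta$, and suppose that $I/(q^\theta+\sqrt{q_\lambda})\to0$ along a sequence of technologies with $q\to0$. Then $q_\lambda=o(q^{2\theta})$. This follows from the bound just proved if $\lambda>\delta$, and it is automatic if $\lambda=\delta$. Part (2) gives $I/q^\theta\to K>0$, which is a contradiction.
\end{proof}

\section{The value of the information}

We apply Theorem \ref{main} to the technologies of Example \ref{ex}. Put
\[
\kappa:=\rho\theta=\frac{\gamma\lambda-\delta}{2\gamma-1}.
\]

\begin{corollary}\label{cor}
Suppose Assumption \ref{hyp} and $\VSB>0$.
\begin{itemize}
\item[(1)] If the effort is observed with a delay $d\to\infty$, then $I\sim Ke^{-\kappa d}$ when $\lambda<2\delta$, and $ce^{-\lambda d/2}\le I\le Ce^{-\lambda d/2}$ when $\lambda\ge2\delta$.
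\item[(2)] For audits of intensity $\alpha\to0$ with a fixed processing time $d$, and for all $\lambda\ge\delta$,
\[
I(\alpha)\sim K_d\,\alpha^\theta,\qquad K_d:=K\rho^{-\theta}e^{-\kappa d}.
\]
\item[(3)] Suppose that each audit costs $p>0$, so that the net gain is $I(\alpha)-p\alpha/\delta$. For every $p$, the net gain is positive for small $\alpha>0$. As $p\to\infty$, any maximizers $\alpha_p$ satisfy $\alpha_p\sim(\theta\delta K_d/p)^{2-1/\gamma}$.
\end{itemize}
\end{corollary}

\begin{proof}
In (1), $q^\theta=e^{-\kappa d}$ and $\sqrt{q_\lambda}=e^{-\lambda d/2}$, and $\kappa<\lambda/2$ exactly when $\lambda<2\delta$. In (2), both $q$ and $q_\lambda$ are of order $\alpha$, and $2\theta<1$. The first claim in (3) follows from (2). Since $I$ is bounded, $\alpha_p\to0$. Write $\alpha=r(\theta\delta K_d/p)^{1/(1-\theta)}$. The net gain is then proportional to $(1+o(1))r^\theta-\theta r$, and $r^\theta-\theta r$ has its unique maximum at $r=1$. Finally, $1/(1-\theta)=2-1/\gamma$.
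\end{proof}

Thus information on the effort loses its value at no more than half of the Agent's discount rate. For a power utility with relative risk aversion $\varrho=1-1/\gamma$, the exponent is $\theta=\varrho/(1+\varrho)$, and the demand for audits at high prices is proportional to $p^{-(1+\varrho)}$.

Hard evidence also behaves differently from a more precise output. A second-best contract for a volatility $\sigma_1<\sigma$ is a plan with $z\ge(\sigma_1/\sigma)h'(A)$ on $\{A>0\}$. By \eqref{identity}, lowering the volatility to $\sigma_1$ is worth at most $C(1-\sigma_1^2/\sigma^2)$. The marginal value of precision is therefore finite, whereas the marginal value of the first audits is infinite.

The numerical study of \cite{HHM} uses $U(R)=R^{1/4}$, $\lambda=0.2$ and $\delta=0.08$. Its cost of effort, as a function of the drift, is $a/(3-a)$. These data satisfy Assumption \ref{hyp} for every $\bar a<3$. Whenever $\VSB>0$, they give a value of order $e^{-0.1d}$ for a delay $d$, and of order $\alpha^{3/7}$ for rare audits.

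\begin{remark}
Our model differs from that of \cite{HHM} in three respects: we use the weak formulation, the effort is bounded, and there is no lump sum at termination. The constant $K$ is characterized by \eqref{K}, but we do not have it in closed form. For long delays with $\lambda\ge2\delta$ we determine only the order of $I$.
\end{remark}

\section{Appendix}

\noindent{\bf Proof of Proposition \ref{HJB}}

For $y\ge y_*\ge0$, let $v_{y_*}(y)$ be the supremum of $\Pi$ over the regret-free plans with $J\ge y_*$ and $\E[J_0]=y$. We write $v:=v_0$, so that $\VSB=\sup_{y\ge x}v(y)$. An initial lottery between two plans shows that $v_{y_*}$ is concave. The plan $(u,A)=(\lambda y,0)$ and H\"older's inequality give
\begin{equation}\label{growth}
-\Psi(\lambda y)/\delta\le v_{y_*}(y)\le C-cy^\gamma .
\end{equation}
Adding $\lambda y_*$ to $u$ adds $y_*$ to $J$ and preserves $g=0$. For $y_*\le1$ it costs at most $Cy_*(1+\av{u^\gamma})$. Hence $v_{y_*}\to v$ on $(0,\infty)$ as $y_*\to0$.

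\medskip
\underline{First step: the inequalities (i) hold for $v_{y_*}$ on $(y_*,\infty)$.} Let $y>y_*$ be a point where $v_{y_*}$ has a second-order Taylor expansion. Almost every point has this property. Fix $u$, and take either $(a,z)=(0,0)$ or $z=h'(a)$. Let
\[
dY_r=\big(\lambda Y_r-u+h(a)\big)dr+\sigma z\,dW_r,\qquad Y_0=y,
\]
and let $\tau$ be the minimum of $t$ and the exit time of a small interval around $y$.

Use the controls $(u,a)$ up to $\tau$. At $\tau$, draw a lottery with mean $Y_\tau$ between two neighbouring points of a finite grid. Then follow an independent, nearly optimal plan for the point drawn. The resulting plan is regret-free, with $J=Y$ before $\tau$. Refining the grid, we get
\[
v_{y_*}(y)\ge\E\Big[\int_0^\tau e^{-\delta r}\big(a-\Psi(u)\big)dr+e^{-\delta\tau}v_{y_*}(Y_\tau)\Big].
\]
Expanding as $t\to0$ gives both inequalities at $y$. The first extends to all $y>y_*$ by one-sided limits.

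\medskip
\underline{Second step: $v$ is strictly concave on $(0,\infty)$.} For $p\in\mathbb R$, put $p_t:=pe^{-(\lambda-\delta)t}$ and
\[
v^*(p):=\sup_{y\ge0}\{v(y)+py\},\qquad \mathcal H(p):=\max_{u,a}\big\{a-\Psi(u)+p(u-h(a))\big\}.
\]
The function $v^*$ is convex and finite by \eqref{growth}. The function $\mathcal H$ is $C^1$, since the maximizer is unique. The continuation of a regret-free plan from time $t$ is a regret-free plan, so
\begin{equation}\label{dual}
v^*(p)\le\int_0^te^{-\delta r}\mathcal H(p_r)\,dr+e^{-\delta t}v^*(p_t).
\end{equation}
We let $t\to0$ at the points where $v^*$ is differentiable, and then take limits in $p$ from both sides. This gives
\begin{equation}\label{sub}
\mathcal H(p)-\delta v^*(p)-(\lambda-\delta)py\ge0\qquad\text{for all }p\text{ and all }y\in\partial v^*(p).
\end{equation}

Suppose that $v$ is affine with slope $-p$ on an open interval. This interval is contained in $\partial v^*(p)$. On it, the first step with $v''=0$ gives the reverse inequality of \eqref{sub}. Hence $(\lambda-\delta)p=0$ and $\delta v^*(p)=\mathcal H(p)$. Letting $t\to\infty$ in \eqref{dual}, we obtain a differentiable majorant of $v^*$ which touches it at $p$. So $\partial v^*(p)$ is a single point, which is a contradiction.

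\medskip
\underline{Third step: the behaviour of $v$ at zero.} Let $f(y):=1-e^{-By}$, with $\frac12\sigma^2\beta^2B\ge h(\bar a)+1$. In a regret-free plan, $|Z|\ge\beta$ on $\{A>0\}$. So the drift of $e^{-\lambda t}f(J_t)$ is at most $e^{-\lambda t}$ times
\[
-\lambda\big(f(J)-Jf'(J)\big)-f'(J)\one_{\{A>0\}}\le-c\one_{\{A>0\}}.
\]
It follows that $\E\int_0^\infty e^{-\lambda t}A_t\,dt\le C\,\E[J_0]$. Since $A$ is bounded, we get $v(0+)=v(0)=0$. If $\lambda=\delta$, we also get $v(y)\le Cy$, so that $v$ is Lipschitz near $0$. In that case we take $y_*=y_0=0$ and skip the next step.

\medskip
\underline{Fourth step: the modification near zero when $\lambda>\delta$.} Since $v(0+)=0<\VSB$, there is $p_0>0$ such that $v'\ge2p_0$ near $0$. Choose $B$ with $\frac12\sigma^2\beta^2B\ge h(\bar a)+\bar a/p_0$. The concave functions $v_{y_*}$ converge to $v$. We can therefore fix
\[
0<y_*<y_0<\min\Big(x,\frac{\lambda-\delta}{\lambda B}\Big)
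\]
such that $v_{y_*}$ is differentiable at $y_0$, with slope at least $p_0$. On $[0,y_0]$ we define $\bar v$ by
\[
\bar v(y_0)=v_{y_*}(y_0),\qquad \bar v'(y)=v_{y_*}'(y_0)\,e^{B(y_0-y)}.
\]
On this interval, $N(y,0,0)=\lambda y\bar v'-\delta\bar v$ has derivative $(\lambda-\delta-\lambda By)\bar v'\ge0$. Hence
\[
N(y,u,0)\le N(y,0,0)\le N(y_0,0,0)\le0 ,
\]
and consequently
\[
N(y,u,a)\le\bar a+h(\bar a)\bar v'\le\tfrac12\sigma^2\beta^2B\bar v'\le\tfrac12\sigma^2h'(a)^2|\bar v''| .
\]

\medskip
\underline{Fifth step: conclusion.} By \eqref{growth}, we can choose $y_1>x$ at which $v_{y_*}$ is differentiable with slope $-p_1\le-2/\beta$. Set $\bar v=v_{y_*}$ on $[y_0,y_1]$, and extend it by its tangent beyond $y_1$. For $y\ge y_1$,
\[
N(y,u,a)=N(y_1,u,0)-(\lambda-\delta)p_1(y-y_1)+a-p_1h(a)\le-a .
\]
Thus $\bar v$ is concave and Lipschitz, and it satisfies (i).

These are the only properties used to derive \eqref{identity} and the monotonicity of $\Delta$. For a regret-free plan $\Phi=0$, so \eqref{identity} gives $v\le\bar v$. On $[y_0,y_1]$ we have $\bar v=v_{y_*}\le v$, so the three functions coincide there. With the second step, this proves (ii). The supremum of $\bar v$ over $[x,\infty)$ is attained in $[x,y_1]$. This proves (iii) and the last assertion. \qed

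\end{document}
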